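\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Global Exponential Convergence of Two-Layer Sinusoidal\\
and Multilinear Networks with a Learned Output Scale}
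\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global exponential convergence, in the rich mean-field scaling and
without noise, for a class of nonlinear two-layer networks whose logarithmic
output scale is trained together with both layers. The class consists of
neurons that are Laplace eigenfunctions of their inner weights. It contains
sinusoidal networks on normalized data, tensor factorizations of every order,
and spherical networks with Gegenbauer activation. The result holds for every
smooth Polyak--\L{}ojasiewicz loss and every initial scale $\alpha>0$, once the
learning rate of the scale exceeds a threshold that depends only on the
features. Nothing is assumed about the trajectory or the size of the labels.
The proof rests on an exact conservation law: the relative entropy of the neuron
distribution is proportional to the logarithmic scale. Neurons can condense, but
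the scale then grows enough to keep the predictor dynamics uniformly elliptic.
For sinusoidal networks with uniformly distributed initial phases and almost
every set of $N$ unit inputs, the rate is at least $\kappa\alpha^2/80$, where
$\kappa$ is the PL constant, regardless of $N$ and of the dimension. A Liouville
identity for the joint law of all weights gives a rate of the same order at
polynomial width, with no comparison to the infinite-width limit. For bounded
labels, width $N^{1+\varepsilon}$ suffices when the scale has learning rate of
order $1/\varepsilon$. For sinusoidal networks the guarantee extends to gradient
descent with an inverse-polynomial stepsize.
\end{abstract}

\section{Introduction}

The predictor of a two-layer network follows a gradient flow that is
preconditioned by the covariance of the hidden features. In the rich regime these
features move far from their initial values, and their covariance may
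degenerate. For linear networks, \citet{ZP26} exclude this by a conservation law.
The spectrum of a signed weight covariance is constant, it bounds the
preconditioner from below, and every smooth Polyak--\L{}ojasiewicz (PL) loss
decays at a rate fixed by the initialization. They also observe that their
covariance closure and spectral laws do not carry over to ReLU networks.
We ask whether any nonlinear architecture obeys a theorem of the same kind.

One of their invariants does have a nonlinear counterpart. The determinant of
the weight covariance is conserved, and for a Gaussian neuron law this says that
entropy is conserved. Entropy makes sense without covariance closure. Its rate of
change is the average Laplacian of the training potential, so it can be computed
whenever each neuron is a Laplace eigenfunction of its inner weights.

The second ingredient is one trained scalar. We multiply the output by $e^b$ and
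train $b$ by gradient descent, as is done for learned temperatures
\citep{Radford21}. The relative entropy of the neuron law is then exactly
proportional to $b$. Concentration of the neurons lowers the feature covariance
at most exponentially in this entropy, while the scale multiplies the
preconditioner by $e^{2b}$. Above an explicit learning rate for $b$, the second
effect dominates at all times and for all losses.

\paragraph{Related work}
Mean-field limits of two-layer training were introduced by \citet{CB18},
\citet{MMN18} and \citet{RV18}. The general optimality theorems for noiseless
training are conditional: if the flow converges, then its limit is optimal
\citep{CB18,PPP26}. Rates are known in the lazy regime \citep{JGH18,COB19},
locally around a target \citep{CCCF26}, and with injected noise
\citep{NWS22,Chizat22,Tsipory26}. Closest to our conclusion, \citet{CVB22} prove
a linear rate in mean-field scaling for general activations. Their two-layer
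theorem needs linearly independent inputs, hence $N\le d$, and fixed outer weights
above a label-dependent threshold. Polynomial widths have been obtained for
single-index targets \citep{Mahankali23}, and through propagation of chaos under
a decay hypothesis on the mean-field loss \citep{GB26}. For tensors of low rank,
\citet{Wang20} reach much smaller widths than ours with a modified algorithm
that reinitializes components.

Imbalance invariants and their use for convergence go back to \citet{DHL18} and
\citet{Min21}, and \citet{MGP23} give a general theory. By a recent
classification \citep{Beyond27}, bias-free networks with a nonpolynomial analytic
activation have no nonconstant conserved function of their weights. The law
used here involves the density of the weights instead. Laplace eigenfunctions
were used by \citet{PRSZ18} to exclude spurious local minima through Earnshaw's
theorem. \citet{DMA16} follow the entropy of gradient descent through its
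Jacobian, and entropy estimates on a many-particle Liouville equation are a
standard tool for mean-field limits \citep{JW18}.

\paragraph{Our contributions}
Section~\ref{sec:laws} proves the entropy law and turns it into a covariance
bound (Propositions~\ref{prop:law} and~\ref{prop:cov}).
Section~\ref{sec:convergence} establishes global exponential convergence for the
mean-field flow (Theorem~\ref{thm:mf}), at polynomial width
(Theorem~\ref{thm:width}), and for gradient descent (Theorem~\ref{thm:gd}).
It also shows that the inner weights can condense completely within this regime
(Proposition~\ref{prop:rich}). Section~\ref{sec:rates} computes the rates for
three architectures and treats trigonometric activations with a learned
spectrum. We know of no earlier label-independent exponential rate for noiseless
mean-field training of a nonpolynomial two-layer network on more inputs than
dimensions.

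\paragraph{Setup}
A neuron is a pair $w=(z,v)\in Z\times\R^{d_v}$, where $Z$ is a compact smooth
manifold without boundary, with a smooth positive probability measure $\rho$.
A smooth map $\phi:Z\to\R^N$ lists the activations of the neuron on the $N$ inputs.
For a neuron law $\mu$, a fixed $\alpha>0$ and a trained $b\in\R$, the predictor
and the feature covariance are
\[
 S:=\alpha e^b\int v\,\phi(z)^\top\dd\mu\in\R^{d_v\times N},\qquad
 \Sigma(\mu):=\int\phi(z)\phi(z)^\top\dd\mu .
\]
Width $n$ corresponds to $\mu=n^{-1}\sum_j\delta_{w_j}$. Gradients on $Z$ are
defined by finitely many smooth vector fields $X_a$ that preserve $\rho$: the
gradient of $V$ is $\sum_a(X_aV)X_a$. Unmarked matrix norms are Frobenius norms,
and
\[
 R:=\max_{z\in Z}\max\Bigl\{\norm{\phi(z)}^2,\ \sum_a\norm{X_a\phi(z)}^2\Bigr\}.
\]

\begin{assumption}[Eigenfunction features]\label{ass:eigen}
$\sum_aX_a^2\phi=-\phi$.
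\end{assumption}

\begin{assumption}[Smooth PL loss]\label{ass:loss}
The loss $\ell:\R^{d_v\times N}\to\R$ has finite infimum $\ell_\star$ and an
$L$-Lipschitz gradient, and
$\norm{\nabla\ell}^2\ge2\kappa(\ell-\ell_\star)$ with $0<\kappa\le L$.
\end{assumption}

Three families satisfy Assumption~\ref{ass:eigen}.

\emph{Sinusoidal networks.} For unit inputs $x_1,\dots,x_N\in\R^d$, consider
\begin{equation}\label{eq:sine}
 f(x)=\frac{\alpha e^b}{n}\sum_{j=1}^nv_j\cos(u_j^\top x).
\end{equation}
The loss depends on $u\in\R^d$ only through the phases
$z=(u^\top x_i)_i\bmod2\pi$. Let $Z$ be the closure of the set of phase vectors,
a subtorus of $(\R/2\pi\mathbb Z)^N$, with Haar measure $\rho$. Set
$\phi_i(z)=\cos z_i$ and $X_a=\sum_ix_{ia}\partial_{z_i}$, which is
$\partial/\partial u_a$. The gradient is then the usual Euclidean gradient in $u$,
and $R\le N$. If the inputs lie in a lattice, $\rho$ is the law of the phases
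when $u$ is uniform on a period cell. For arbitrary inputs, $\rho$ is the limit of
Gaussian initialization at large variance (Corollary~\ref{cor:gauss}).

\emph{Tensor factorization.} Let $Z=\prod_{l=1}^k\mathbb S^{d_l-1}$ with
$d_l\ge2$, let $N=\prod_ld_l$, and let
$\phi(z)=\sqrt N\,z_1\otimes\dots\otimes z_k$. For $d_v=1$, the predictor is a sum
of rank-one tensors with normalized factors and trained coefficients. Here $R=N$.

\emph{Gegenbauer networks.} Let $Z=\mathbb S^{d-1}$ with $d\ge3$, and let
$\phi_i(z)=P_k(z^\top x_i)$ for unit inputs, where $P_k$ is the Gegenbauer
polynomial of degree $k\ge1$ for this sphere.

In the last two cases $\rho$ is uniform. The $X_a$ are the infinitesimal rotations
divided by the square root of the eigenvalue, which is $\sum_l(d_l-1)$ or
$k(k+d-2)$. Training is Riemannian gradient flow with that normalization.

\section{A mean-field entropy law}\label{sec:laws}

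\paragraph{Gradient flow and entropy}
Write $E_t:=\nabla\ell(S_t)$ and $V_t(z,v):=\alpha e^{b_t}v^\top E_t\phi(z)$.
Training transports $\mu_t$ along characteristics and updates the scale with a
learning rate $\eta\ge0$:
\begin{equation}\label{eq:flow}
 \dot z=-\sum_a(X_aV_t)X_a,\qquad \dot v=-\nabla_vV_t,\qquad
 \dot b_t=-\eta\ip{E_t}{S_t}.
\end{equation}
The standard initialization is $\bar\mu:=\rho\otimes\mathcal N(0,\Id_{d_v})$. Put
\[
 H_t:=\KL(\mu_t\,\|\,\bar\mu),\qquad M_t:=\int\norm v^2\dd\mu_t,\qquad
 \Sigma_t:=\Sigma(\mu_t),\qquad\Delta_t:=\ell(S_t)-\ell_\star .
\]
Call $\mu_0$ \emph{admissible} if $H_0<\infty$ and $\norm v$ has exponential
moments of every order. At infinite width we take $b_0=0$.

\begin{proposition}[Entropy law]\label{prop:law}
Under Assumptions~\ref{ass:eigen} and~\ref{ass:loss}, the flow \eqref{eq:flow}
has a unique global solution from every admissible $\mu_0$. The quantity
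$e^{-\norm{v}^2}\,\dd\mu_t/\dd\bar\mu$ is constant along characteristics, and
\begin{equation}\label{eq:law}
 H_t-H_0=M_t-M_0,\qquad 2b_t=\eta(H_t-H_0).
\end{equation}
\end{proposition}

\paragraph{From entropy to ellipticity}
The covariance degenerates in a direction $r$ only if the neurons gather near the
zero set of $r^\top\phi$. A negative moment measures how much entropy this costs.

\begin{definition}[Small-ball gap]\label{def:gap}
For $0<p<1$, let
\[
 g_p:=\inf_{\norm r=1}\Bigl(\int|r^\top\phi|^{-p}\dd\rho\Bigr)^{-2/p}.
\]
\end{definition}

Replacing the exponent $-p$ by $2$ gives $\lambda_{\min}(\Sigma(\bar\mu))$,
which is an upper bound for $g_p$. Section~\ref{sec:rates} shows that the two are
often comparable.

\begin{proposition}[Entropic lower bound]\label{prop:cov}
Every law $\mu$ with $\KL(\mu\,\|\,\bar\mu)<\infty$ satisfies
\[
 \Sigma(\mu)\succeq g_p\exp\Bigl(-\frac2p\KL(\mu\,\|\,\bar\mu)\Bigr)\Id_N.
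\]
\end{proposition}

\section{Linear convergence of nonlinear training}\label{sec:convergence}

\paragraph{The mean-field flow}
The outer layer preconditions the predictor by $\alpha^2e^{2b_t}\Sigma_t$.
The two propositions bound this product from below.

\begin{theorem}[Global convergence from a positive small-ball gap]\label{thm:mf}
Under Assumptions~\ref{ass:eigen} and~\ref{ass:loss}, suppose $g_p>0$ and
$\eta\ge2/p$. For every $\alpha>0$, every admissible $\mu_0$ and all $t\ge0$,
\begin{equation}\label{eq:main}
 e^{2b_t}\Sigma_t\succeq g_pe^{-\eta H_0}\Id_N,\qquad
 \Delta_t\le\Delta_0\exp\bigl(-2\kappa\alpha^2g_pe^{-\eta H_0}\,t\bigr).
\end{equation}
The pair $(\mu_t,b_t)$ converges in $W_2\times\R$, at half this rate, to a global
minimizer. From $\mu_0=\bar\mu$ the rate of the loss is $2\kappa\alpha^2g_p$.
\end{theorem}

The rate has the same form as the rate $2\kappa g(\Sigma_0)$ of \citet{ZP26},
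with $\alpha^2g_p$ in place of their support gap. The threshold $2/p$ depends
neither on the loss nor on $\alpha$.

\begin{remark}[Losses without PL]
The first bound in \eqref{eq:main} does not use the PL inequality. From
$\bar\mu$, every $L$-smooth loss that is bounded below therefore satisfies
$\int_0^\infty\norm{\nabla\ell(S_t)}^2\dd t\le\Delta_0/(\alpha^2g_p)$.
\end{remark}

\paragraph{The regime is not lazy}
The scale cannot grow while the neurons stay close to their initialization.
From $\mu_0=\bar\mu$, \eqref{eq:law} and Cauchy--Schwarz give
\[
 (d_v+H_t)e^{\eta H_t}\ge\frac{\norm{S_t}^2}{\alpha^2R},\qquad
 W_2(\mu_t,\mu_0)\ge\sqrt{d_v+H_t}-\sqrt{d_v}.
\]
If $\ell(0)>\ell_\star$, the final displacement thus diverges as
$\alpha\downarrow0$. The inner weights can take part in this motion.

\begin{proposition}[Condensation]\label{prop:rich}
Consider the sinusoidal network with two orthonormal inputs, $d_v=1$,
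$\ell(S)=\frac12\norm{S-(1,1)}^2$ and $\mu_0=\bar\mu$. For every fixed $\eta\ge0$
the flow converges. As $\alpha\downarrow0$, the final law of the phases tends
weakly to $\frac12(\delta_{(0,0)}+\delta_{(\pi,\pi)})$, and
$\lambda_{\min}(\Sigma_\infty)\to0$.
\end{proposition}

So the uniform bound in \eqref{eq:main} holds for the product
$e^{2b_t}\Sigma_t$ and not for $\Sigma_t$ alone. In particular it is false when
the scale is frozen.

\paragraph{Finite width}
An empirical law has infinite relative entropy, so Theorem~\ref{thm:mf} does not
apply to it. A Gr\"onwall comparison with the mean-field flow would require a
width exponential in the training time. We work instead with the joint density of
all the parameters. Draw $w_1,\dots,w_n$ independently from $\bar\mu$, and draw
$b_0$ independently and uniformly from $[0,1]$ so that this density exists.
For $\delta\in(0,1)$ set
\begin{equation}\label{eq:params}
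 \vartheta:=\frac4{p\eta},\qquad A:=\frac{Ld_vR}{\kappa g_p},\qquad
 Q:=1+\frac{\ell(0)-\ell_\star}{\kappa\alpha^2g_p},\qquad
 \Lambda:=\log\frac{eAQ}\delta .
\end{equation}
The ratio $Q$ compares the target with the initial scale, and is large in the
rich regime.

\begin{theorem}[Global convergence at polynomial width]\label{thm:width}
Under Assumptions~\ref{ass:eigen} and~\ref{ass:loss}, let $\ell$ be $C^2$, and
suppose $g_p>0$ and $\eta\ge4/p$. There are an absolute constant $c_0>0$ and a
constant $C_0=C_0(p,\eta)$ with the following property. If
\begin{equation}\label{eq:width}
 n\ge C_0\,A\,Q^{\vartheta}\Lambda^2,
\end{equation}
then with probability at least $1-\delta$ the width-$n$ flow satisfies
\begin{equation}\label{eq:finite}
 e^{2b_t}\Sigma_t\succeq c_0g_p\Id_N,\qquad
 \Delta_t\le\Delta_0e^{-c_0\kappa\alpha^2g_pt}\qquad\text{for all }t\ge0,
\end{equation}
and its parameters converge to a global minimizer.
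\end{theorem}

\paragraph{Gradient descent}
For the network \eqref{eq:sine}, write $\cL:=\ell(S)$ and iterate
\begin{equation}\label{eq:gd}
 u_j\leftarrow u_j-n\tau\nabla_{u_j}\cL,\qquad
 v_j\leftarrow v_j-n\tau\nabla_{v_j}\cL,\qquad
 b\leftarrow b-\eta\tau\,\partial_b\cL .
\end{equation}

\begin{theorem}[Global convergence of gradient descent]\label{thm:gd}
Consider a sinusoidal network under the hypotheses of Theorem~\ref{thm:width},
including \eqref{eq:width}. There is $c_1=c_1(p,\eta)>0$ such that, if
\begin{equation}\label{eq:step}
 0<\kappa\alpha^2g_p\,\tau\le\frac{c_1}{n(d+d_v)A^2Q^4\Lambda^3},
\end{equation}
then with probability at least $1-\delta$ the $m$-th iterate of \eqref{eq:gd}
satisfies \eqref{eq:finite} with $t=m\tau$, for every $m\ge0$. On this event the
iterates converge to a global minimizer.
\end{theorem}

We have not optimized the exponents in \eqref{eq:step}.

\begin{corollary}[Gaussian inner weights]\label{cor:gauss}
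Fix a sinusoidal problem and a width as in Theorem~\ref{thm:width}, and for
gradient descent a stepsize as in Theorem~\ref{thm:gd}. If the $u_j$ are drawn from
$\mathcal N(0,\sigma^2\Id_d)$, the same conclusions hold with probability at least
$1-2\delta$ for every sufficiently large $\sigma$.
\end{corollary}

\section{Explicit rates for three architectures}\label{sec:rates}

It remains to estimate the gap. A \emph{token sequence} of length $k$ is an
input $(e_{s_1},\dots,e_{s_k})/\sqrt k$ made of $k$ one-hot blocks.

\begin{proposition}[Gap estimates]\label{prop:gaps}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Sinusoidal networks on inputs that are linearly independent over
$\mathbb Q$ have $g_{1/2}\ge1/160$. For $d\ge2$ and every $N$, this covers almost
every set of unit inputs.
\item Sinusoidal networks on distinct token sequences of length $k$, over any
finite vocabulary, have $g_{1/2}\ge20^{-k}/8$.
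\item Sinusoidal networks with $x_i\ne\pm x_j$ for $i\ne j$ have $g_{1/(2N)}>0$.
\item Tensor factorizations of order $k$ have $g_{1/2}\ge9^{-k}$, in all
dimensions.
\item Gegenbauer networks of degree $k$ have
$g_{1/(2k)}\ge(Ck)^{-2k}\lambda_{\min}(\Sigma(\bar\mu))$, with $C$ absolute.
\end{enumerate}
\end{proposition}

In case (i), Theorem~\ref{thm:mf} gives
$\Delta_t\le\Delta_0e^{-\kappa\alpha^2t/80}$ from $\bar\mu$, for every $\eta\ge4$.
For the loss $\frac12\norm{S-Y}^2$ one computes $\dot\Delta_0=-2\alpha^2\Delta_0$,
so no bound of this form can improve the exponent by more than a factor $160$.
With the same loss, bounded scalar labels, $\alpha=1$ and $\eta\ge8$, we have
$Q=O(N)$. The width \eqref{eq:width} is then of order
$N^{1+8/\eta}\log^2(eN/\delta)$, and Theorem~\ref{thm:gd} reaches loss
$\varepsilon$ in $\mathrm{poly}(N,d,\log(1/\delta))\log(1/\varepsilon)$ steps.
In case (iv), every tensor is fitted at rate $2\cdot9^{-k}\kappa\alpha^2$, with no
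rank, orthogonality or incoherence condition.

\paragraph{Activations with a learned spectrum}
An activation with several harmonics is not an eigenfunction. The argument still
applies if each harmonic has its own trained scale.

\begin{corollary}[Trigonometric activations]\label{cor:trig}
In the sinusoidal model, replace $e^b\cos z$ by
$\sum_{l=1}^Je^{b_l}\gamma_l\cos(lz+\omega_l)$ with fixed $\gamma_l\ne0$ and
$\omega_l\in\R$, and train each $b_l$ from $0$ with learning rate $\eta$. Suppose
$x_i\ne\pm x_j$ for $i\ne j$ and $\eta\ge2JN\sum_l(1+l^2)$. There is $g_\ast>0$,
depending only on the inputs and the initial activation, such that the mean-field
flow from $\bar\mu$ satisfies $\Delta_t\le\Delta_0e^{-2\kappa\alpha^2g_\ast t}$
for every $\alpha>0$ and every loss as in Assumption~\ref{ass:loss}.
\end{corollary}

\section{Conclusion}
A conservation law can keep the training of a nonlinear network uniformly
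elliptic. For eigenfunction neurons, the entropy of the neuron law is tied to a
trained output scale. This yields an exponential rate that does not depend on the
labels, at infinite width and at polynomial width, even when the neurons
condense.

The results have three limits. They require eigenfunction features and a trained
scale, so they say nothing about ReLU or tanh networks, and they do not decide
convergence for $\eta=0$. They concern the training loss and not generalization.
For sinusoidal networks on inputs outside a lattice, the variance threshold in
Corollary~\ref{cor:gauss} is not explicit.

\appendix

\section{Notation table}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Notation & Meaning & First reference\\
\midrule
$Z,\rho,X_a$ & Inner-weight space, its measure and gradient fields & Setup\\
$\phi,R$ & Feature map and its bound & Setup\\
$S,\Sigma$ & Predictor and feature covariance & Setup\\
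$\alpha,b,\eta$ & Initial scale, log-scale and its learning rate & Eq.~\eqref{eq:flow}\\
$\bar\mu,H,M,\Delta$ & Reference law, entropy, outer moment, loss gap & Section~\ref{sec:laws}\\
$g_p$ & Small-ball gap & Definition~\ref{def:gap}\\
$\vartheta,A,Q,\Lambda$ & Parameters of the width bound & Eq.~\eqref{eq:params}\\
$\theta,s,\chi$ & All parameters, $\lambda_{\min}(\Sigma)^{1/2}$, and $e^{\vartheta b/2}s$ & Appendix~\ref{app:width}\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical details and proofs}

We use two standard consequences of the descent lemma:
\begin{equation}\label{eq:smooth}
 \norm{\nabla\ell(S)}^2\le2L(\ell(S)-\ell_\star),\qquad
 \ell(S)-\ell_\star\le2(\ell(0)-\ell_\star)+L\norm S^2 .
\end{equation}
Distances on $Z$ refer to a fixed smooth embedding in a Euclidean space.

\subsection{The entropy law}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
\emph{Existence.} Let $B_t$ be a continuous matrix path on a compact interval, and
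let $w_t^B$ be the characteristics of the potential $v^\top B_t\phi(z)$. They are
global, because $Z$ is compact and $\norm{\dot v}\le\sqrt R\norm{B_t}$. The
velocity and its spatial derivative are $O(1+\norm v)$. For uniformly bounded
$B,B'$, Gr\"onwall's inequality therefore gives
$\norm{w_t^B-w_t^{B'}}\le Ce^{C\norm{v_0}}\int_0^t\norm{B-B'}$.
By admissibility, $F_t^B:=\int v_t\phi(z_t)^\top\dd\mu_0$ satisfies
$\norm{F_t^B-F_t^{B'}}\le C\int_0^t\norm{B-B'}$. Hence the map
\[
 B\longmapsto\alpha e^{b}\,\nabla\ell(\alpha e^{b}F^B),\qquad
 b_t:=b_0-\eta\int_0^t\ip{B}{F^B},
\]
is a contraction on a ball of continuous paths over a short interval. Its fixed
points are the solutions of \eqref{eq:flow}. Differentiation under the integral
gives
\begin{equation}\label{eq:dissipation}
 -\dot\Delta_t=\int\Bigl(\sum_a(X_aV_t)^2+\norm{\nabla_vV_t}^2\Bigr)\dd\mu_t
 +\eta\ip{E_t}{S_t}^2
 \ \ge\ \alpha^2e^{2b_t}\tr(E_t\Sigma_tE_t^\top).
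\end{equation}
Thus $|b_t|\le\sqrt{\eta t\Delta_0}$ and $\norm{E_t}^2\le2L\Delta_0$. The path
$B_t=\alpha e^{b_t}E_t$ is bounded on finite intervals, and so are the exponential
moments of $\norm v$. The solution is therefore global.

\emph{Conservation.} Let $q_t:=\dd\mu_t/\dd\bar\mu$. By Liouville's formula,
$\frac{\dd}{\dd t}\log q_t(w_t)$ is minus the $\bar\mu$-divergence of the velocity.
Since the $X_a$ preserve $\rho$,
\[
 \frac{\dd}{\dd t}\log q_t(w_t)
 =\sum_aX_a^2V_t+\tr\nabla_v^2V_t-v^\top\nabla_vV_t=-V_t+0-V_t .
\]
We used Assumption~\ref{ass:eigen} and linearity in $v$. Also
$\frac{\dd}{\dd t}\norm{v_t}^2=-2V_t(w_t)$, so
$\log q_t(w_t)-\norm{v_t}^2$ is constant. Integration against $\mu_0$ gives
$H_t-H_0=M_t-M_0$. Finally
$\dot M_t=-2\int V_t\dd\mu_t=-2\ip{E_t}{S_t}$, so $\eta\dot M_t=2\dot b_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Assume $g_p>0$, fix a unit vector $r$, and put $h:=|r^\top\phi|$. The function
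$-p\log h$ is bounded below, so the Gibbs variational inequality gives
\[
 -p\int\log h\,\dd\mu\le\KL(\mu\,\|\,\bar\mu)+\log\int h^{-p}\dd\rho
 \le\KL(\mu\,\|\,\bar\mu)-\frac p2\log g_p .
\]
By Jensen's inequality,
$\log\int h^2\dd\mu\ge2\int\log h\,\dd\mu\ge\log g_p-\frac2p\KL(\mu\,\|\,\bar\mu)$.
\end{proof}

\subsection{Mean-field convergence and condensation}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Since $H_t\ge0$ and $\eta\ge2/p$, the two propositions give
\[
 e^{2b_t}\Sigma_t\succeq g_pe^{\eta(H_t-H_0)-2H_t/p}\Id
 \succeq g_pe^{-\eta H_0}\Id .
\]
Let $\lambda:=\kappa\alpha^2g_pe^{-\eta H_0}$. By \eqref{eq:dissipation} and PL,
$-\dot\Delta\ge2\lambda\Delta$, which proves \eqref{eq:main}. Where $\Delta>0$ we
also get $-\frac{\dd}{\dd t}\sqrt\Delta\ge\sqrt{\lambda/2}\,(-\dot\Delta)^{1/2}$,
and where $\Delta=0$ the flow is stationary. Hence
$\int_t^\infty(-\dot\Delta)^{1/2}\le\sqrt{2\Delta_t/\lambda}$.
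By the identity in \eqref{eq:dissipation}, $(-\dot\Delta)^{1/2}$ bounds $|\dot b|$
and $\norm{\dot w}_{L^2(\mu_0)}$ up to a constant. So $b_t$ converges, and $w_t$
converges in $L^2(\mu_0)$, at rate $e^{-\lambda t}$. The limit is optimal by
continuity of the predictor.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Let $U:=v(\cos z_1+\cos z_2)$. Consider its gradient ascent from $\bar\mu$ in an
auxiliary time $y$:
\[
 z_i'=-v\sin z_i,\qquad v'=\cos z_1+\cos z_2 .
\]
Put $\xi(y):=\int_0^yv$. For almost every neuron there are $\xi_1,\xi_2\in\R$ with
$\cos z_i=\tanh(\xi+\xi_i)$, and then
$\xi''=\tanh(\xi+\xi_1)+\tanh(\xi+\xi_2)$. The right side is strictly increasing
in $\xi$ and has one zero. Off the energy level of that equilibrium, $\xi$ and
$v=\xi'$ tend to infinity with the same sign. The exceptional level is
$\bar\mu$-null, because it contains at most two values of $v$ for each $z$. So almost
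every $z$ tends to $(0,0)$ or $(\pi,\pi)$, and $U$ increases to $+\infty$. The
symmetry $(z,v)\mapsto(z+(\pi,\pi),-v)$ gives the two limits equal mass.

Set $b(y):=\eta\int_0^y\E U$ and $F(y):=\frac12e^{b(y)}\E U$. The function $F$ is
continuous, increases strictly from $0$ to $+\infty$, and does not depend on $\alpha$.
By the symmetry $z_1\leftrightarrow z_2$ the predictor is $\alpha F(y)(1,1)$.
The time change $\dot y=\alpha e^{b(y)}(1-\alpha F(y))$ therefore produces the
solution of \eqref{eq:flow}. It converges to $y=F^{-1}(1/\alpha)$, which diverges
as $\alpha\downarrow0$. Finally, $\cos z_1-\cos z_2$ vanishes at both limit points.
\end{proof}

\subsection{Finite-width convergence}\label{app:width}

Replace $\phi$ by $\phi/\sqrt{g_p}$, the loss by
$\ell(\alpha\sqrt{g_p}\,\cdot)/(\kappa\alpha^2g_p)$, and $t$ by
$\kappa\alpha^2g_pt$. We may then assume $\alpha=\kappa=g_p=1$. In these units
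\[
 A=Ld_vR,\qquad Q=1+\ell(0)-\ell_\star,\qquad L\ge1,\qquad
 R\ge\tr\Sigma(\bar\mu)\ge N .
\]
Constants $c,C>0$ depend only on $(p,\eta)$, and $C_0$ is chosen last.

Let $\theta:=(w_1,\dots,w_n,b)$. Let $Y$ range over the vector fields
$\sqrt nX_a$ and $\sqrt n\,\partial_{v_l}$ acting on each neuron, together with
$\sqrt\eta\,\partial_b$. Write $\nabla\cL:=(Y\cL)_Y$, and describe a velocity
$\sum_Yc_YY$ by its coefficient vector $\dot\theta:=(c_Y)_Y$. The flow is then
$\dot\theta=-\nabla\cL$. It is global, because its length up to time $t$ is at most
$\sqrt{t\Delta_0}$. Define
\[
 s:=\lambda_{\min}(\Sigma)^{1/2},\qquad\chi:=e^{\vartheta b/2}s .
\]
Since $s$ is the least singular value of $n^{-1/2}(\phi(z_1),\dots,\phi(z_n))$,
\begin{equation}\label{eq:lip}
 s\le\sqrt R,\qquad|\dot s|\le\sqrt R\,\norm{\dot\theta},\qquad
 |\dot b|\le\sqrt\eta\,\norm{\dot\theta}
\end{equation}
almost everywhere. Summing over the inner weights, the outer weights and $b$ gives
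\begin{equation}\label{eq:trace}
 \sum_Y\norm{YS}^2\le e^{2b}R\,(M+d_v+\eta M).
\end{equation}
To cover gradient descent later, Steps 1 and 2 below use only two properties of
the curve:
\begin{equation}\label{eq:P}
 \norm{\dot\theta+\nabla\cL(\theta)}\le\tfrac12\norm{\dot\theta},\qquad
 M_t\le M_0+\tfrac2\eta(b_t-b_0)+1 .
\end{equation}
The flow satisfies both, because $\eta\dot M=2\dot b$ at every width.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $\mathcal E:=\{\Delta_0<2Q,\ M_0<2d_v\}$. Given the $z_j$, the quantity
$\norm{n^{-1}\sum_jv_j\phi(z_j)^\top}$ has mean at most $\sqrt{d_vR/n}$ and is
$\sqrt{R/n}$-Lipschitz in the Gaussian variables $v_j$. Gaussian concentration,
\eqref{eq:smooth} and \eqref{eq:width} give $\Prob(\mathcal E)\ge1-\delta/2$.
We work on $\mathcal E$. Set $\epsilon:=1/(4e)$ and
\[
 t_\ast:=\inf\{t\ge0:\ \chi_t\le\epsilon\ \text{ or }\ b_t\le-2\}.
\]

\emph{Step 1: deterministic bounds before $t_\ast$.}
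By \eqref{eq:P}, $-\dot\Delta\ge\frac12\norm{\dot\theta}^2$ and
$\norm{\dot\theta}\ge\frac23\norm{\nabla\cL}$. The outer weights and PL give
$\norm{\nabla\cL}\ge e^bs\sqrt{2\Delta}\ge\epsilon e^{(1-\vartheta/2)b}\sqrt{2\Delta}$.
Since $b\ge-2$ and $\vartheta\le1$, wherever $\Delta>0$ we obtain
\begin{equation}\label{eq:decay}
 -\frac{\dd}{\dd t}\log\Delta\ge\frac49\epsilon^2e^{(2-\vartheta)b}
 \ge\frac49\epsilon^2e^{-4}=:c_0,\qquad
 -\frac{\dd}{\dd t}\sqrt\Delta\ge ce^{b/2}\norm{\dot\theta}.
\end{equation}
The curve is stationary once $\Delta=0$. By \eqref{eq:lip}, the second inequality
bounds the variation of $e^{b/2}$ by $C\sqrt{\Delta_0}$. With \eqref{eq:P}, this
yields
\begin{equation}\label{eq:apriori}
 e^{b_t}\le CQ,\qquad M_t\le Cd_v\Lambda\qquad(t\le t_\ast).
\end{equation}
If $t_\ast=\infty$, then \eqref{eq:finite} holds and the curve has finite length.
It therefore suffices to prove that $t_\ast=\infty$.

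\emph{Step 2: reduction to finitely many times.}
Put $\zeta:=c'(RQ)^{-1/2}$ with a small constant $c'$, put $h:=\zeta^2/Q$, and let
\[
 T:=\min\bigl\{t_\ast,\ \inf\{t:\Delta_t\le\zeta^2\}\bigr\}.
\]
The first inequality in \eqref{eq:decay} gives $T\le C\Lambda$ and
$\int_0^Te^{(2-\vartheta)b}\dd t\le C\Lambda$. By \eqref{eq:apriori},
\begin{equation}\label{eq:budget}
 \int_0^Te^{2b_t}\dd t\le CQ^\vartheta\Lambda .
\end{equation}
Before $t_\ast$, the length of the curve over a time interval of duration $h$ is at
most $\sqrt{2h\Delta_0}\le2\zeta$. Its length between $T$ and $t_\ast$ is at most
$C\zeta$, by \eqref{eq:decay}. Moreover
$|\dot\chi|\le C\sqrt{RQ}\,\norm{\dot\theta}$, by \eqref{eq:lip} and
\eqref{eq:apriori}. Choose $c'$ so small that a path of length $(2+C)\zeta$
changes $\chi$ by at most $\epsilon/4$ and $b$ by at most $1/4$. Define
\[
 \mathcal D:=\{\chi\le2\epsilon\}\cup\{b\le-1\},\qquad
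 \mathcal G:=\mathcal E\cap\{\theta_t\notin\mathcal D\text{ for all }
 t\in\{0,h,2h,\dots\}\text{ with }t\le T\}.
\]
On $\mathcal G$ we have $\chi\ge7\epsilon/4$ and $b\ge-5/4$ up to $t_\ast$, which
forces $t_\ast=\infty$. We show that $\Prob(\mathcal E\setminus\mathcal G)\le\delta/2$.

\emph{Step 3: the joint density.}
Let $\mathbb M:=\bar\mu^{\otimes n}\otimes\dd b$ and $\nu:=2n/\eta-1\ge1$.
The initial density of $\theta$ with respect to $\mathbb M$ is $\mathbf 1_{[0,1]}(b)$.
Assumption~\ref{ass:eigen} gives $\sum_YY^2S=(\eta-n)S$. Hence
\begin{equation}\label{eq:laplace}
 \sum_YY^2\cL=\Gamma+(\eta-n)\ip ES,\qquad
 \Gamma:=\sum_Y\nabla^2\ell(S)[YS,YS].
\end{equation}
The Gaussian factor of $\mathbb M$ contributes
$-n\sum_jv_j^\top\nabla_{v_j}\cL=-n\ip ES$ to Liouville's formula. So the density
$q_t$ of $\theta_t$ satisfies
\[
 \frac{\dd}{\dd t}\log q_t(\theta_t)=\Gamma-(2n-\eta)\ip ES=\Gamma+\nu\dot b .
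\]
The term $\Gamma$ does not grow with the width. Indeed, \eqref{eq:trace} and
\eqref{eq:apriori} give $\Gamma\le CA\Lambda e^{2b}$ before $t_\ast$. By
\eqref{eq:budget} and \eqref{eq:width}, for $t\le T$,
\[
 \int_0^t\Gamma\le CAQ^\vartheta\Lambda^2\le\frac n{2\eta}.
\]
Since $b_0\ge0$, every fixed $t$ and every Borel set $\mathcal B$ satisfy
\begin{equation}\label{eq:density}
 \Prob(\mathcal E,\ t\le T,\ \theta_t\in\mathcal B)
 \le e^{n/\eta}\int_{\mathcal B}e^{\nu b}\dd\mathbb M .
\end{equation}

\emph{Step 4: the measure of degenerate configurations.}
Let $0<\beta\le1$, and take a $\beta/\sqrt R$-net of the unit sphere of $\R^N$ with
at most $(3\sqrt R/\beta)^N$ points. If $s\le\beta$, some net point $r$ satisfies
$n^{-1}\sum_j(r^\top\phi(z_j))^2\le4\beta^2$. The arithmetic--geometric mean
inequality then gives $\prod_j|r^\top\phi(z_j)|^{-p}\ge(2\beta)^{-pn}$. Under
$\rho^{\otimes n}$ this product has mean at most $1$, because $g_p=1$. By Markov's
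inequality,
\[
 \rho^{\otimes n}(s\le\beta)\le(3\sqrt R/\beta)^N(2\beta)^{pn}.
\]
For $-1\le b\le\log(CQ)$, take $\beta=2\epsilon e^{-\vartheta b/2}\le1$.
Since $p\vartheta/2=2/\eta$ and $p\ge4/\eta$,
\[
 e^{\nu b}\rho^{\otimes n}(\chi\le2\epsilon)
 \le e^{\nu b}\,e^{CN\Lambda}\,e^{-pn}\,e^{-2nb/\eta}
 \le e^{CN\Lambda-4n/\eta}\,e^{-b}.
\]
The terms of order $nb$ cancel, as the entropy terms did in Theorem~\ref{thm:mf}.
Apply \eqref{eq:density} to $\mathcal D\cap\{e^b\le CQ\}$, and integrate separately
over $b\le-1$ and $b\ge-1$. In view of \eqref{eq:apriori},
\[
 \Prob(\mathcal E,\ t\le T,\ \theta_t\in\mathcal D)
 \le e^{1-n/\eta}+e^{1+CN\Lambda-3n/\eta}.
\]
There are at most $1+C\Lambda/h\le e^{C\Lambda}$ relevant grid times, and
\eqref{eq:width} implies $n\ge C_0N\Lambda$. For large $C_0$, a union bound gives
$\Prob(\mathcal E\setminus\mathcal G)\le\delta/2$.
\end{proof}

\subsection{Discrete-time convergence}

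\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Keep the normalization and notation of Appendix~\ref{app:width}, and work on
$\mathcal E$. For sinusoidal networks the fields $Y$ are constant. One step is the map
$\Psi_\tau(\theta):=\theta-\tau\sum_Y(Y\cL)(\theta)\,Y$. Interpolate by
$\theta_{m\tau+\tau'}:=\Psi_{\tau'}(\theta_{m\tau})$ for $0\le\tau'\le\tau$.
It suffices to prove \eqref{eq:P} before $t_\ast$, and \eqref{eq:density}.
Steps 1, 2 and 4 then apply without change.

\emph{Hessian bound.} Let $\Omega:=\{e^b\le2CQ,\ M\le2Cd_v\Lambda\}$, with $C$ from
\eqref{eq:apriori}. This is a convex constraint on $(v_1,\dots,v_n,b)$. The
symmetric matrix $\mathsf H:=(YY'\cL)_{Y,Y'}$ has size $D:=n(d+d_v)+1$.
The first and second derivatives of $\phi$ in a unit direction of $u$ have norm at
most $\sqrt R$, and $\max_j\norm{v_j}\le\sqrt{nM}$. So the second derivative of $S$
along a unit coefficient vector has norm at most $Ce^b\sqrt{nR(1+M)}$. By
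\eqref{eq:smooth}, $\norm E\le\sqrt{2LQ}+Le^b\sqrt{RM}$. Together with
\eqref{eq:trace}, these bounds give
\[
 \norm{\mathsf H}_{\rm op}\le K:=C\sqrt n\,AQ^2\Lambda\qquad\text{on }\Omega .
\]
For small $c_1$, \eqref{eq:step} ensures $\tau K\le1/2$ and $8\eta\tau Q\le1$.

\emph{Proof of \eqref{eq:P}.} While the curve stays in $\Omega$,
$\norm{\dot\theta+\nabla\cL}\le\tau K\norm{\dot\theta}\le\frac12\norm{\dot\theta}$.
Hence $\int\norm{\dot\theta}^2\le2\Delta_0\le4Q$. Within a step,
$\dot M\le\frac2\eta\dot b+2\tau\norm{\dot\theta}^2$, so
\begin{equation}\label{eq:Mgd}
 M_t-M_0\le\tfrac2\eta(b_t-b_0)+8\tau Q .
\end{equation}
Thus \eqref{eq:P} holds, and with it \eqref{eq:apriori}, until the earlier of
$t_\ast$ and the exit time from $\Omega$. As \eqref{eq:apriori} keeps the curve in
the interior of $\Omega$, it cannot exit before $t_\ast$.

\emph{Proof of \eqref{eq:density}.} Each $\Psi_{\tau'}$ is injective on $\Omega$.
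Indeed, $\Psi_{\tau'}(\theta)=\Psi_{\tau'}(\theta')$ implies
$\theta'=\theta+\sum_Yc_YY$ with $c=\tau'(\nabla\cL(\theta')-\nabla\cL(\theta))$.
The corresponding segment lies in $\Omega$, so $\norm c\le\norm c/2$ and $c=0$.
By Sylvester's determinant identity, the Jacobian of $\Psi_{\tau'}$ for the product
of Haar and Lebesgue measures is $\det(\Id-\tau'\mathsf H)$. Using
$-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and \eqref{eq:laplace},
\[
 -\log\det(\Id-\tau'\mathsf H(\theta_{m\tau}))\le\tau'\Gamma(\theta_{m\tau})
 +\Bigl(\frac n\eta-1\Bigr)(b_{m\tau+\tau'}-b_{m\tau})+\tau'\tau DK^2 .
\]
The Gaussian factor of $\mathbb M$ adds $\frac n2(M_t-M_0)$, which is bounded by
\eqref{eq:Mgd}. On $\mathcal E\cap\{t\le T\}$ the map $\theta_0\mapsto\theta_t$ is
therefore injective, and minus the logarithm of its $\mathbb M$-Jacobian is at most
\[
 \nu(b_t-b_0)+\int_0^t\Gamma(\theta_{\tau\lfloor t'/\tau\rfloor})\dd t'
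 +\tau TDK^2+4n\tau Q .
\]
Within one step $b$ changes by at most $\sqrt{4\eta\tau Q}\le1$. So the integral is
at most $n/(2\eta)$, as in Step 3. Since $T\le C\Lambda$, the last two terms sum to
at most $n/(2\eta)$ when $c_1$ is small. A change of variables gives
\eqref{eq:density}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\theta_0\in\mathcal G$, and choose $t_1$ with $\Delta_{t_1}<\zeta^2$. By
continuous dependence, all nearby initial points with $b_0\in[0,1]$ lie in
$\mathcal E$, satisfy $\chi>3\epsilon/2$ and $b>-3/2$ on $[0,t_1]$, and have
$\Delta_{t_1}<\zeta^2$. By Step 2, the rest of such a trajectory changes $\chi$ by at
most $\epsilon/4$ and $b$ by at most $1/4$, so again $t_\ast=\infty$. The conclusions
thus hold on a relatively open set of probability at least $1-\delta$.

A character $e^{\mathrm im^\top z}$, $m\in\mathbb Z^N$, is nontrivial on $Z$ exactly
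when $\sum_im_ix_i\ne0$. Its mean under Gaussian initialization is
$\exp(-\sigma^2\norm{\sum_im_ix_i}^2/2)$. The law of the phases therefore tends
weakly to $\rho$ as $\sigma\to\infty$, and the portmanteau theorem concludes.
\end{proof}

\subsection{Gap estimates}

The next lemma is a negative-moment Khinchin inequality. Its proof uses the
Fourier method familiar from polydisc slicing \citep{OP00}. For a uniform angle
$\psi$ we shall use
\begin{equation}\label{eq:angle}
 \E|\sin\psi|^{-1/2}=\frac{\Gamma(1/4)}{\sqrt\pi\,\Gamma(3/4)}<8^{1/4},
\end{equation}
where $\Gamma$ now denotes the gamma function.

\begin{lemma}\label{lem:khinchin}
Let $\omega_j$ be independent and uniform on the unit circle, and let
$a_j\in\mathbb C^m$ be finitely many vectors, not all zero. Then
$\E\norm{\sum_j\omega_ja_j}^{-1/2}\le20^{1/4}\bigl(\sum_j\norm{a_j}^2\bigr)^{-1/4}$.
\end{lemma}

\begin{proof}
Normalize $\sum_j\norm{a_j}^2=1$. First let $m=1$ and $W:=\sum_j\omega_ja_j$.
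Suppose some $|a_j|^2\ge1/2$. Condition on the other terms, rotate their sum to
the real axis, and take imaginary parts. Then \eqref{eq:angle} gives
$\E|W|^{-1/2}\le16^{1/4}$.

Suppose now that all $|a_j|^2\le1/2$. The Bessel function $J_0$ satisfies
$|J_0(t)|\le(1+t^2)^{-1/4}$. For $t\le1$ this follows from
$0\le J_0(t)\le(1-t^2/8)^2\le e^{-t^2/4}$. For $t\ge1$ it follows from
$|J_0(t)|\le\sqrt{2/(\pi t)}$ \citep[Theorem 7.31.2]{Szego}. By concavity,
$\log(1+|a_j|^2t^2)\ge2|a_j|^2\log(1+t^2/2)$. The radial characteristic function
of $W$ therefore obeys $|\prod_jJ_0(|a_j|t)|\le(1+t^2/2)^{-1/2}$.
Write $|W|^{-1/2}=\Gamma(1/4)^{-1}\int_0^\infty e^{-y|W|^2}y^{-3/4}\dd y$ and take
the Fourier transform of each Gaussian. Tonelli's theorem gives
\[
 \E|W|^{-1/2}\le\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}
 \int_0^\infty\frac{t^{-1/2}\,\dd t}{\sqrt{1+t^2/2}}=(2\pi^2)^{1/4}<20^{1/4}.
\]

For general $m$, let $G$ be an independent standard complex Gaussian vector and
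$\gamma:=\E|G_1|^{-1/2}$. Then $\E|\ip Ga|^{-1/2}=\gamma\norm a^{-1/2}$, so the scalar
case gives
\[
 \gamma\,\E\Bigl\lVert\sum_j\omega_ja_j\Bigr\rVert^{-1/2}
 \le20^{1/4}\,\E\Bigl(\sum_j|\ip G{a_j}|^2\Bigr)^{-1/4}.
\]
The last sum has the law of a convex combination of the $|G_l|^2$. By convexity of
$y\mapsto y^{-1/4}$, the last expectation is at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaps}]
Fix a unit vector $r$.

(ii) Under $\rho$ we have $r^\top\phi=\operatorname{Re}P$, where
$P=\sum_sr_s\,\omega^{(1)}_{s_1}\cdots\omega^{(k)}_{s_k}$ and the $\omega^{(l)}_j$
are independent and uniform on the circle. Apply Lemma~\ref{lem:khinchin} to one
position at a time to get $\E|P|^{-1/2}\le20^{k/4}$. The law of $P$ is rotation
invariant, so \eqref{eq:angle} gives
$\E|\operatorname{Re}P|^{-1/2}\le(8\cdot20^k)^{1/4}$.

(i) By Kronecker's theorem $Z$ is the whole torus, which is the case $k=1$ above.
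For $d\ge2$, each nontrivial integer relation holds only on a null set of inputs.

(iii) We use the Tur\'an--Nazarov inequality \citep{Nazarov93}: if
$h(t)=\sum_{l=1}^Kc_le^{\mathrm i\lambda_lt}$ with real $\lambda_l$, then
$\sup_{[0,1]}|h|\le(C/|B|)^{K-1}\sup_B|h|$ for every measurable $B\subset[0,1]$ of
positive measure. Choose $\xi\in\R^d$ such that the $K=2N$ numbers
$\pm\xi^\top x_i$ are distinct. For $z\in Z$, put
$h(t):=\sum_ir_i\cos(z_i+t\,\xi^\top x_i)$. Its coefficient vector has norm
$1/\sqrt2$, so linear independence gives $\sup_{[0,1]}|h|\ge c$ uniformly in $r$
and $z$. Hence $|\{t\in[0,1]:|h(t)|\le\varepsilon\}|\le C\varepsilon^{1/(K-1)}$.
Averaging over $z$ and using translation invariance,
$\rho(|r^\top\phi|\le\varepsilon)\le C\varepsilon^{1/(K-1)}$. The negative moment
of order $1/K$ is therefore bounded uniformly in $r$.

(iv) For a standard real Gaussian vector $G$ and a nonzero matrix $B$, convexity gives
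\[
 \E\norm{BG}^{-1/2}\le\norm B^{-1/2}\,\E|G_1|^{-1/2},\qquad
 \E|G_1|^{-1/2}=\frac{\Gamma(1/4)}{2^{1/4}\sqrt\pi}<9^{1/4}.
\]
Write $G=\varrho\sqrt{d_l}\,z_l$, with $\varrho$ independent of the uniform
direction $z_l$ and $\E\varrho^2=1$. Since $\E\varrho^{-1/2}\ge1$, the same bound holds
for $\sqrt{d_l}\,z_l$. Contracting one mode at a time gives
$\E|r^\top\phi|^{-1/2}\le9^{k/4}$.

(v) The function $r^\top\phi$ is the restriction to the sphere of a homogeneous
polynomial $h$ of degree $k$, which we may assume nonzero. The inequality of
\citet[Theorem 8]{CW01} states that
$\Prob(|h(G)|\le\varepsilon\norm{h(G)}_{L^2})\le Ck\varepsilon^{1/k}$.
For $p=1/(2k)$, integration gives
\[
 \frac{(\E|h(G)|^{-p})^{-2/p}}{\E h(G)^2}\ge(4Ck)^{-2k}.
\]
This ratio is multiplicative over independent factors and never exceeds $1$. As
$h(G)=\norm G^kh(G/\norm G)$, the same lower bound holds on the sphere.
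\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trig}]
Let $\phi^{(l)}_i(z):=\gamma_l\cos(lz_i+\omega_l)$ and $p:=1/(2JN)$. The $2JN$
vectors $\pm lx_i$ are distinct. The proof of Proposition~\ref{prop:gaps}(iii),
with $K=2JN$, therefore bounds the gap $g_p$ of $\sum_la_l\phi^{(l)}$ below by some
$g_\ast>0$, uniformly over $\max_l|a_l|=1$.

Existence of the flow is proved as in Proposition~\ref{prop:law}. Split the potential
into its harmonics, $V=\sum_lV^{(l)}$. Liouville's formula now reads
$\frac{\dd}{\dd t}\log q_t(w_t)=-\sum_l(1+l^2)V^{(l)}$, while
$\dot b_l=-\eta\int V^{(l)}\dd\mu_t$. With $b_{\max}:=\max_lb_l$,
\[
 0\le H_t=\frac1\eta\sum_l(1+l^2)b_l\le\frac{b_{\max}}\eta\sum_l(1+l^2).
\]
So $b_{\max}\ge0$ and $H_t\le p\,b_{\max}$. By Proposition~\ref{prop:cov}, the
covariance of $\sum_le^{b_l}\phi^{(l)}$ under $\mu_t$ is at least
$g_\ast e^{2b_{\max}-2H_t/p}\Id\succeq g_\ast\Id$. Dissipation through the outer
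weights and PL give the rate.
\end{proof}

\end{document}
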